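# Second-Order Rates and Residual Leakage in Secure Helper and Gray-Wyner Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the secure Helper and Gray-Wyner models of Benammar and Zaidi, every receiver recovers a secret source and a correlated payload from one public and one private link. At optimal rates the public message can be made to leak $o(n)$ bits about the secret. We ask how many bits it must leak. We consider finite memoryless sources, any number of receivers, and per-block constraints on distortion measures that allow zero distortion. At every point of the perfect-secrecy region where the public rate is positive and minimal, we determine the tradeoff between the $\sqrt n$ terms of the message lengths and the unnormalized leakage. The result covers fixed-length and prefix codes, with deterministic or randomized encoders, and needs no smoothness assumption. It simplifies at the corner where the private rates equal the entropy of the secret, provided that the conditional rate-distortion function is differentiable in the source law, as it always is for lossless reproduction. There, the least leakage of a prefix code with $o(\sqrt n)$ redundancy is $\frac12\log(1+V_A/V_G)$ bits, where $V_A$ is the part of the payload's dispersion explained by the secret and $V_G$ is the remainder. For a uniform secret and $o(\sqrt n)$ private redundancy, the same constant governs deterministic fixed-length lossless Helper codes as the error probability tends to zero. At that corner we also find, in closed form, the redundancy that randomized prefix codes need for zero leakage.

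## I. Introduction

Shannon's notion of secrecy [2] requires the intercepted message to be independent of the secret. Secure source coding, following Yamamoto [3], usually measures the equivocation per source letter instead. That measure does not distinguish a code that leaks nothing from one that leaks $n^{0.99}$ bits.

Benammar and Zaidi [1] studied networks in which every receiver reconstructs a secret $S_0^n$ together with a correlated payload, while an eavesdropper observes a public link. For full equivocation, they showed that it is optimal to send $S_0^n$ privately and to compress the payload conditionally on it. The key step is a counting lemma, by which the resulting compression index reveals only $o(n)$ bits about $S_0^n$ and can therefore be made public.

This paper asks what is hidden in that $o(n)$. *How many bits must the public index leak, and how much longer must the messages be for it to leak fewer?* We find that a bounded number of leaked bits trades against message lengths on the scale $\sqrt n$.

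### *A. Helper Model and Contributions*

Consider one receiver, with private rate $H(S_0)$ and public rate equal to the conditional rate-distortion function. Assume that this function is positive and differentiable in the source law. The number of bits needed for the payload then fluctuates by $\sqrt n(A+G)$, where $A$ and $G$ are asymptotically independent Gaussian variables and $A$ is determined by the secret.

The self-information of an efficient index has to follow this fluctuation. The eavesdropper thus observes $A$ through one use of an additive Gaussian channel. We show that this is the only unavoidable leakage, which gives the constant $\frac12\log(1+V_A/V_G)$. For deterministic lossless encoders, the effect is present even when all messages have the same length.

The encoder can disguise the fluctuation by padding the public message or by diverting part of it to the private link. Theorems 1 and 2 give the resulting tradeoffs. A deterministic lossless encoder has no randomness to pad with. When $V_A>0$, it cannot make the leakage vanish with $O(\sqrt n)$ extra bits.

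### *B. Gray-Wyner Model and Contributions*

The Helper results are special cases of Theorems 3 and 4, which treat the Gray-Wyner network [4] with $K$ receivers. These theorems hold at every point of the perfect-secrecy region where the public rate is positive and cannot be lowered. They assume neither differentiability nor a unique optimal test channel. This matters here, since the leakage effect is absent at smooth points (Remark 3) and appears at corners. We use the fact that the rate function is an entropy minus a concave function, so that it always has directional derivatives.

### *C. Related Work*

Without secrecy, the second-order Gray-Wyner region was found by Watanabe [5] for lossless reproduction and by Zhou, Tan and Motani [6] for lossy reproduction, under regularity conditions on the rate function. With a constant secret, Theorem 3 gives that region without such conditions. Our type-by-type arguments follow theirs and those of Gu and Effros [7]. The Gaussian fluctuation of lossy description lengths is due to Kontoyiannis [8]; see [9] for conditional rate-distortion.

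Hayashi [10] showed that a deterministic compressor cannot in general be both reliable and close to uniform. Chou *et al.* [11] studied the seed, of length about $\sqrt n$, that removes this obstruction. Our index need not be uniform, and the obstruction depends on $V_A$ rather than on the whole dispersion. Second-order problems that lead to an optimization over limiting distributions occur in Kumagai and Hayashi [12]. The splitting of conditional varentropy into two terms is used by Hayashi and Tan [13] for privacy amplification. Other second-order secrecy results concern wiretap channels [14] and key generation [15].

One-shot bounds for variable-length compression with a secret appear in [16], [17]. Painsky, Rosset and Feder [18] study invertible maps that make a variable nearly independent of its past. That compressed lengths leak information is well known [19], and padding that minimizes mutual information is studied in [20]. To our knowledge, neither the second-order rate-leakage regions below nor the optimality of the Gaussian constant has been established before.

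### *D. Outline and Notation*

Section II treats the Helper model and Section III the Gray-Wyner model. The appendices contain the proofs.

Logarithms are to base 2, $a^+=\max\{a,0\}$, $h_2$ is the binary entropy function, and $\mathbf 1$ is the all-ones vector. Vector inequalities are componentwise. The length of a binary string $w$ is $|w|$. Inequalities between random variables hold almost surely, and $o_P(1)$ denotes convergence to zero in probability.

## II. Secure Helper Problem

### *A. System Model and Definitions*

The source $(S_0,S_1)$ is memoryless, with p.m.f. $P$ and finite support $\Omega$. The reproduction alphabet is finite. The distortion measure $d_1\ge0$ satisfies $\min_{\hat s}d_1(s,\hat s)=0$ for every $s$, and $D_1\geq0$. Lossless reproduction means Hamming distortion with $D_1=0$.

**Definition 1.** *An encoder maps $(S_0^n,S_1^n)$ to a public message $W$ and a private message $W_1$. It is either deterministic or randomized; in the latter case it uses local randomness that nobody else observes. A decoder maps $(W,W_1)$ to $(\hat S_0^n,\hat S_1^n)$. The code succeeds if*
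$$\hat S_0^n=S_0^n\quad\text{and}\quad\sum_{i=1}^nd_1(S_{1,i},\hat S_{1,i})\le nD_1 .$$
*Its leakage is $I(W;S_0^n)$.*

Unlike [1], we constrain the distortion of each block rather than its mean.

**Definition 2.** *Fix rates $(R,R_1)$. Let $L_0,L_1\in\mathbb R$, $0\le\varepsilon<1$ and $0\le\kappa<\infty$. The tuple $(L_0,L_1,\varepsilon,\kappa)$ is fixed-length achievable if there are codes with message sets of sizes $M_n$ and $M_{1,n}$ such that*
$$\limsup_n\frac{\log M_n-nR}{\sqrt n}\le L_0,\qquad\limsup_n\frac{\log M_{1,n}-nR_1}{\sqrt n}\le L_1,$$
$$\limsup_n\mathbb P(\text{failure})\le\varepsilon,\qquad\limsup_nI(W;S_0^n)\le\kappa .$$
*The tuple $(L_0,L_1,\kappa)$ is variable-length achievable if the same holds for prefix-free binary messages, with $\mathbb E|W|$ and $\mathbb E|W_1|$ in place of the logarithms, and with success probability one.*

Both sets are closed, by a diagonal argument.

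For a p.m.f. $Q$ on $\Omega$, let $\Phi_0(Q)$ be the minimum of $I(\hat S_1;S_1|S_0)$ subject to $\mathbb Ed_1\le D_1$. Throughout this section we work at the corner
$$R=\Phi_0(P)>0,\qquad R_1=H(S_0)$$
of [1, Corollary 3], and we assume that $\Phi_0$ is differentiable at $P$, with gradient $\jmath$. For lossless reproduction this always holds, with $\jmath(s_0,s_1)=-\log P(s_1|s_0)$. Put
$$V_A=\operatorname{Var}\big(\mathbb E[\jmath\,|S_0]\big),\qquad V_G=\mathbb E\big[\operatorname{Var}(\jmath\,|S_0)\big].\tag{1}$$
Let $(A,B)$ be centered Gaussian with the covariance of $(\mathbb E[\jmath\,|S_0],-\log P(S_0))$. Let $G\sim\mathcal N(0,V_G)$ be independent of $(A,B)$.

We speak of the *constrained case* when the encoder must be deterministic and $R=H(S_1|S_0)$, as in deterministic lossless coding.

### *B. Fixed-Length Codes*

**Theorem 1.** *Under the assumptions of Section II-A, outside the constrained case, $(L_0,L_1,\varepsilon,\kappa)$ is fixed-length achievable if and only if*
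$$\mathbb P(B\le L_1,\ A+B+G\le L_0+L_1)\ge1-\varepsilon .$$
*In the constrained case, it is achievable if and only if some $[-\infty,\infty)$-valued $Y$, jointly distributed with $(A,B,G)$, satisfies*
$$Y\le\min\{L_0,A+G\},\qquad\mathbb P(A+B+G-Y\le L_1)\ge1-\varepsilon,\qquad I(Y;A,B)\le\kappa.\tag{2}$$

*Proof.* See Appendix C. In outline, $nR+\sqrt nY$ is the self-information of the public message. The eavesdropper can compute it. For a deterministic encoder with bounded leakage, it cannot appreciably exceed the conditional self-information of the payload. Whatever the public message omits must fit on the private link. □

### *C. Variable-Length Codes*

For $\alpha,\beta\ge0$, define the convex program
$$\Gamma(\alpha,\beta)=\min\big\{I(Y;A):\ \mathbb E(Y-A-G)^+\le\alpha,\ \ \mathbb E(A+G-Y)^+\le\beta\big\},\tag{3}$$
where $Y$ is real and jointly distributed with $(A,G)$. The first constraint limits padding. The second limits overflow into the private link.

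**Theorem 2.** *Under the assumptions of Section II-A, $(L_0,L_1,\kappa)$ is variable-length achievable if and only if $L_1\ge0$, $L_0+L_1\ge0$ and*
$$\kappa\ge\begin{cases}\Gamma(0,L_1)&\text{in the constrained case,}\\ \Gamma(L_0+L_1,L_1)&\text{otherwise.}\end{cases}$$

*Proof.* See Appendix C. □

The two ends of this tradeoff are explicit. Define
$$\kappa^\star=\frac12\log\Big(1+\frac{V_A}{V_G}\Big),$$
with $\kappa^\star=0$ if $V_A=0$, and $\kappa^\star=\infty$ if $V_G=0<V_A$.

**Corollary 1** (No Redundancy). *Under the assumptions of Section II-A:*

i) *For variable-length codes with $L_0=L_1=0$, the least achievable leakage is $\kappa^\star$, whether or not the encoder is randomized.*

ii) *For deterministic fixed-length lossless codes with $S_0$ uniform and $L_1=0$, the infimum of the achievable leakage over all $L_0$ tends to $\kappa^\star$ as $\varepsilon\downarrow0$.*

**Corollary 2** (No Leakage). *Under the assumptions of Section II-A:*

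i) *Outside the constrained case, $(L_0,L_1,0)$ is variable-length achievable if and only if*
$$L_1\ge\mathbb E(A-L_0)^+ .$$

ii) *In the constrained case with $V_A>0$, no tuple with $\kappa=0$ is achievable by either kind of code. Moreover, $\ln\Gamma(0,L_1)\sim-L_1^2/(2V_A)$ as $L_1\to\infty$.*

*Proof.* Both corollaries are proved in Appendix D. □

**Remark 1.** *For lossless reproduction, $V_A=0$ exactly when $H(S_1|S_0=s)$ does not depend on $s$. The doubly symmetric source used in the Helper example of [1] has this property, so the effect does not occur there.*

### *D. Binary Example*

Let $S_0$ be a fair bit. Let $S_1$ be a fair bit when $S_0=0$ and Bernoulli$(p)$ when $S_0=1$. For lossless reproduction,
$$V_A=\frac{(1-h_2(p))^2}{4},\qquad V_G=\frac{p(1-p)}2\log^2\frac{1-p}p .$$
At $p=0.01$, a prefix code with $o(\sqrt n)$ redundancy asymptotically leaks at least $\kappa^\star\approx0.49$ bits. A randomized encoder that keeps $L_0=0$ removes this leakage with $\sqrt{nV_A/2\pi}\approx0.18\sqrt n$ extra private bits, and the coefficient is optimal. At $p=0$ we have $V_G=0$, and no sequence of prefix codes with $o(\sqrt n)$ redundancy has bounded leakage.

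## III. Secure Gray-Wyner Problem

### *A. System Model and Definitions*

Let $X=(S_1,\dots,S_K)$, and let $(S_0,X)$ have p.m.f. $P$ with finite support $\Omega$. Receiver $j$ observes $W$ and a private message $W_j$. The code succeeds if every receiver $j$ recovers $S_0^n$ and reproduces $S_j^n$ with total distortion at most $nD_j$. Each $d_j$ is as in Section II-A. Definition 2 extends with rates $R_j$ and a vector $L=(L_1,\dots,L_K)$.

For a p.m.f. $Q$ on $\Omega$ and $u\in\mathbb R_+^K$, define
$$\Phi(Q,u)=\min\big\{I(U;X|S_0):\ I(\hat S_j;X|U,S_0)\le u_j,\ \ \mathbb Ed_j(S_j,\hat S_j)\le D_j\ \ \forall j\big\},\tag{4}$$
where $(S_0,X)\sim Q$. By the support lemma [21], $U$ may be restricted to $|\Omega|+2K+1$ values. For $K=2$, the perfect-secrecy region of [1, Corollary 4] consists of the rates $R_j=H(S_0)+u_j$ and $R\ge\Phi(P,u)$. We fix any $r\in\mathbb R_+^K$ with $\Phi(P,r)>0$ and take
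$$R=\Phi(P,r),\qquad R_j=H(S_0)+r_j .\tag{5}$$
The *constrained case* is now that of a deterministic encoder with $R=H(X|S_0)$.

Let $\mathcal C=\{\rho\in\mathbb R^K:\rho_j\ge0\text{ whenever }r_j=0\}$. For $\zeta\in\mathbb R^\Omega$ with zero sum and $\rho\in\mathcal C$, put
$$\Psi(\zeta,\rho)=\lim_{t\downarrow0}\frac{\Phi(P+t\zeta,r+t\rho)-R}{t}.\tag{6}$$
Lemma 1 shows that this limit always exists. Set $\Psi=+\infty$ for $\rho\notin\mathcal C$.

Finally, let $\xi$ be centered Gaussian on $\mathbb R^\Omega$ with covariance $\operatorname{diag}(P)-PP^{\mathsf T}$, and define
$$T(s)=\sum_x\xi(s,x),\qquad B=-\sum_sT(s)\log P(s),\qquad Z=-\sum_{s,x}\xi(s,x)\log P(x|s).\tag{7}$$

### *B. Second-Order Rate-Leakage Regions*

**Theorem 3.** *At the rates (5), outside the constrained case, $(L_0,L,\varepsilon,\kappa)$ is fixed-length achievable if and only if*
$$\mathbb P\big(\Psi(\xi,L-B\mathbf 1)\le L_0\big)\ge1-\varepsilon.\tag{8}$$
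*In the constrained case, it is achievable if and only if some $[-\infty,\infty)$-valued $Y$, jointly distributed with $\xi$, satisfies*
$$Y\le\min\{L_0,Z\},\qquad\mathbb P\big(\Psi(\xi,L-B\mathbf 1)\le Y\big)\ge1-\varepsilon,\qquad I(Y;T)\le\kappa.\tag{9}$$

**Theorem 4.** *At the rates (5), the variable-length achievable set is the closure of the set of $(L_0,L,\kappa)$ for which some integrable pair $(Y,\rho)$, jointly distributed with $\xi$, satisfies*
$$Y\ge\Psi(\xi,\rho),\qquad\mathbb EY\le L_0,\qquad\mathbb E\rho\le L,\qquad I(Y;T)\le\kappa,\tag{10}$$
*and, in the constrained case, $Y\le Z$.*

*Proof.* Both theorems are proved in Appendix B. The encoder chooses a public length from the joint type. It sends that many nearly uniform bits, which locate the payload within its conditional type class. The secret and the remaining information travel on the private links. □

**Remark 2.** *When $\kappa=0$, the randomized codes constructed in Appendix B satisfy $I(W;S_0^n)=0$ exactly.*

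**Remark 3.** *Suppose that every $r_j>0$ and that $\Phi$ is differentiable at $(P,r)$, so that $\Psi(\zeta,\rho)=\langle\jmath,\zeta\rangle-\langle\lambda,\rho\rangle$. By Lemma 1, $\lambda\ge0$ and $\sum_j\lambda_j\ge1$. For randomized encoders, Theorem 4 then reduces to $L_0+\langle\lambda,L\rangle\ge0$ for every $\kappa$. Necessity follows by taking means. For sufficiency, take $Y=L_0$ and $\rho=L+\mathbf 1\langle\jmath,\xi\rangle/\sum_j\lambda_j$.*

At the corner $r=0$, the private links enter through the single quantity $\Lambda(L)=-\Psi(0,L)$. It measures the public length that a private excess $L$ can replace.

**Corollary 3.** *Let $r=0$ in (5), and suppose that $\Phi(\cdot,0)$ is differentiable at $P$ with gradient $\jmath$. Define $\Gamma$ by (1) and (3). Then $(L_0,L,\kappa)$ is variable-length achievable if and only if $L\ge0$, $L_0+\Lambda(L)\ge0$ and*
$$\kappa\ge\begin{cases}\Gamma(0,\Lambda(L))&\text{in the constrained case,}\\ \Gamma(L_0+\Lambda(L),\Lambda(L))&\text{otherwise.}\end{cases}$$
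*In particular, the least leakage at $L_0=0$, $L=0$ is $\kappa^\star$. If reproduction is lossless and no $S_j$, $j\geq1$, is a function of the other $K$ source components, then $\Lambda(L)=\sum_jL_j$.*

*Proof.* See Appendix C. □

### *C. Binary Example*

Let $S_1,\dots,S_K$ be conditionally independent given $S_0$, each distributed as in Section II-D and reproduced losslessly. The two variances of that example are multiplied by $K^2$ and $K$, respectively. In terms of the one-receiver values, the least leakage without redundancy is $\frac12\log(1+KV_A/V_G)$. A randomized prefix code with $L_0=0$ can have zero leakage if and only if $L\geq0$ and $\sum_jL_j\ge K\sqrt{V_A/2\pi}$.

## Appendix A
## Auxiliary Lemmas

Let $Q_n$ be the joint type of $(S_0^n,X^n)$ and $\xi_n=\sqrt n(Q_n-P)$. Define $T_n,B_n,Z_n$ from $\xi_n$ as in (7). Then
$$-\log P(S_0^n)=nH(S_0)+\sqrt nB_n,\qquad-\log P(X^n|S_0^n)=nH(X|S_0)+\sqrt nZ_n .$$
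Both $\mathbb E\|\xi_n\|^2$ and $n\,\mathbb ED(Q_n\|P)$ are bounded. We use the lower semicontinuity of mutual information under weak convergence of joint laws on Polish spaces [22].

Put $h(Q,u)=H_Q(X|S_0)-\Phi(Q,u)$. This is the maximum of $H(X|U,S_0)$ under the constraints in (4).

**Lemma 1.**

a) *The function $h$ is nonnegative and jointly concave.*

b) *If $u\le u'$, then $0\le\Phi(Q,u)-\Phi(Q,u')\le\sum_j(u_j'-u_j)$. If $0\le t\le\Phi(Q,u)$, then $\Phi(Q,u+t\mathbf 1)\le\Phi(Q,u)-t$.*

c) *For $\rho\in\mathcal C$, the limit (6) exists, uniformly for bounded $\zeta$. On this domain $\Psi$ is sublinear, Lipschitz and nonincreasing in $\rho$. Also, $\Psi(\zeta,\rho+t\mathbf 1)\le\Psi(\zeta,\rho)-t$ for $t\ge0$.*

d) *There is a constant $c$ such that, for all $(Q,u)$, we have $|\Phi(Q,u)-R|\le c(\|Q-P\|+\|u-r\|)$ and*
$$\Phi(Q,u)-R\ge\Psi(Q-P,u-r)-D(Q\|P).$$

*Proof.* a) The choice $U=X$ is feasible, so $h\ge0$. Mix two feasible joint laws and include the mixture label in $U$. This averages $Q$, the distortions, the private informations and $H(X|U,S_0)$.

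b) Monotonicity is clear. In (4), the reproductions may be taken conditionally independent given $(U,S_0,X)$. Replacing $U$ by $(U,\hat S_j)$ then moves $I(\hat S_j;X|U,S_0)$ from the $j$th private rate to the public rate and increases no other private rate. Time-sharing, one coordinate at a time, proves the first claim.

Deleting $U$ shows that $\Phi(Q,u+\Phi(Q,u)\mathbf 1)=0$, because $I(\hat S_j;X|S_0)\le I(U,\hat S_j;X|S_0)$. Convexity in $u$ gives the second claim.

c), d) The functions $h(\cdot,u)$ are concave and uniformly bounded, and $P$ lies in the relative interior of the simplex on $\Omega$. They are therefore Lipschitz near $P$, uniformly in $u$. With b), this makes $\Phi$ jointly Lipschitz for $Q$ near $P$. Since $\Phi$ is bounded, the first claim of d) follows.

By concavity, $h$ has a superlinear directional derivative $h'$ at $(P,r)$, and
$$h(Q,u)-h(P,r)\le h'(Q-P,u-r).$$
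The derivative of $H_Q(X|S_0)$ at $P$ is $z(\zeta)=-\sum\zeta(s,x)\log P(x|s)$, and
$$H_Q(X|S_0)-H_P(X|S_0)\ge z(Q-P)-D(Q\|P).$$
Hence $\Psi=z-h'$, and the second claim of d) follows. The difference quotients are equi-Lipschitz, which gives uniform convergence and the Lipschitz property. The remaining claims follow from b) and $R>0$. □

For an $n$-type $Q$ on $\Omega$ and a sequence $s^n$ of type $Q_{S_0}$, let $\mathcal T$ be the set of $x^n$ that have joint type $Q$ with $s^n$. Call $\mathcal A\subseteq\mathcal T$ *$u$-coverable* if, for each $j$, some list of at most $2^{nu_j}$ words contains a reproduction with $d_j$-distortion at most $nD_j$ for every member of $\mathcal A$.

**Lemma 2.**

a) *Every $u$-coverable set has at most $2^{nh(Q,u)}$ elements.*

b) *For $n\geq 2$, the class $\mathcal T$ has a partition into at most $n^c2^{n\Phi(Q,u)}$ cells, each $(u+\frac{c\log n}{n}\mathbf 1)$-coverable. The constant $c$ does not depend on $n,Q,u$.*

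*Proof.* a) Let $X^n$ be uniform on $\mathcal A$, with reproductions chosen from the lists. Let $\tau$ be an independent uniform time, and put $U=(\tau,X^{\tau-1})$, $S_0=s_\tau$, $X=X_\tau$ and $\hat S_j=\hat S_{j,\tau}$. Then $(S_0,X)\sim Q$, the distortion constraints hold, and
$$\log|\mathcal A|=nH(X|U,S_0),\qquad nu_j\ge I(\hat S_j^n;X^n)\ge nI(\hat S_j;X|U,S_0).$$

b) Round an optimizer of (4) to an $n$-type with marginal $Q$. The informations change by $O(\log n/n)$ and the distortions by $O(1/n)$. The type covering lemma [21], applied conditionally on $s^n$, covers $\mathcal T$ with $2^{nI(U;X|S_0)+O(\log n)}$ words of the $U$ alphabet. Assign each $x^n$ to one word that covers it. This defines the cells.

Applied conditionally on $s^n$ and that word, the same lemma covers each cell with $2^{nI(\hat S_j;X|U,S_0)+O(\log n)}$ reproductions of distortion at most $nD_j+O(1)$. Changing a bounded number of letters to zero-distortion letters removes the excess. Including all such modifications enlarges each list by a polynomial factor. □

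Let $\gamma(t)=(1+t)\log(1+t)-t\log t$. This is the largest entropy of a nonnegative integer variable with mean at most $t$.

**Lemma 3.** *Let $\mathbb E(Y-Z')^+\le\eta^2$, where $0<\eta\le1$. There is a function $Y'$ of $(Y,Z')$ such that, for every random variable $S$,*
$$Y'\le\min\{Y,Z'\}-\eta,\qquad\mathbb E|Y-Y'|\le3\eta,\qquad I(Y';S)\le I(Y;S)+\gamma(\eta).$$

*Proof.* Take $J=\lfloor(Y-Z')^+/\eta\rfloor$ and $Y'=Y-\eta(J+2)$. Then $\mathbb EJ\le\eta$, so $H(J)\le\gamma(\eta)$. □

**Lemma 4.**

a) *For bounded continuous vector-valued $q$, the variable $\mathbb E[q(\xi_n)|S_0^n]$ converges in law to $\mathbb E[q(\xi)|T]$.*

b) *There are couplings in which $\mathbb E\|\xi_n-\xi\|\to0$ and $\xi_n-T_n-T$ is a Markov chain.*

*Proof.* Write $\xi_n(s,x)=P(x|s)T_n(s)+\chi_n(s,x)$, and define $\chi$ from $\xi$ in the same way. The Gaussian vectors $\chi$ and $T$ are uncorrelated, hence independent.

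Given $S_0^n$, the rows of $\chi_n$ are independent centered multinomial vectors divided by $\sqrt n$. Their law depends only on $T_n$ and has uniformly bounded second moments. By the central limit theorem, it converges to the law of $\chi$ in the Wasserstein distance $\mathsf W_1$, uniformly for bounded $T_n$. This gives a).

For b), couple $T_n$ and $T$ optimally in $\mathsf W_1$. Given this pair, optimally couple the law of $\chi_n$ given $T_n$ with the law of $\chi$. □

## Appendix B
## Proof of Theorems 3 and 4

### *A. Proof of Converse*

Consider a sequence of codes as in Definition 2. Define
$$y=-\log P(W|S_0^n),\qquad b_j=-\log P(\hat S_j^n|S_0^n,W),\qquad\imath_n=\log\frac{P(W|S_0^n)}{P(W)} .$$
Since $\mathbb E(-\imath_n)^+\le1$ and the leakage is bounded, $\mathbb E|\imath_n|=O(1)$. We claim that, for a suitable constant $c$,
$$\mathbb P\big(\text{success},\ y<n\Phi(Q_n,b/n)-c\log n\big)\le1/n.\tag{11}$$

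Let $k_j=\lceil\min\{b_j,n\log|\hat{\mathcal S}_j|\}\rceil$. By Lemma 1b), $n\Phi(Q_n,b/n)\le n\Phi(Q_n,k/n)+K$. Fix $s^n$ and values $Q$ and $k$, and put $\theta=n\Phi(Q,k/n)+K-c\log n$.

At most $2^\theta$ public messages have $y<\theta$. For each of them, at most $2^{k_j}$ reproductions give the value $k_j$. By Lemma 2a), the event in (11) therefore involves at most $2^{\theta+nh(Q,k/n)}$ sequences $x^n$ with these values. Each has conditional probability at most $2^{-nH_Q(X|S_0)}$, so together they have conditional probability at most $2^Kn^{-c}$. There are polynomially many pairs $(Q,k)$, which proves (11).

Now set
$$Y_n=\frac{-\log P(W)-nR}{\sqrt n}=\frac{y+\imath_n-nR}{\sqrt n},\qquad\rho_n=\frac{b-nr}{\sqrt n}\in\mathcal C .$$
By data processing, $I(Y_n;T_n)\le\kappa+o(1)$. Since $y\ge0$ and $\Phi$ is bounded, (11) and Lemma 1d) give
$$\mathbb E\big[\mathbb 1\{\text{success}\}\,(\Psi(\xi_n,\rho_n)-Y_n)^+\big]\to0.\tag{12}$$
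A deterministic encoder has $P(W|S_0^n)\ge P(X^n|S_0^n)$. In the constrained case, therefore,
$$\mathbb E(Y_n-Z_n)^+\to0.\tag{13}$$

*Fixed-length codes.* We have $-\log P(W)\le\log(nM_n)$ with probability at least $1-1/n$. Along a subsequence, $(\xi_n,Y_n)$ thus converges in law to some $(\xi,Y)$ with $Y\in[-\infty,L_0]$. Lower semicontinuity gives $I(Y;T)\le\kappa$. In the constrained case, (13) gives $Y\le Z$.

On success, $(S_0^n,\hat S_j^n)$ belongs to a set of at most $M_{j,n}$ pairs determined by $W$. Outside an event of probability at most $1/n$, success therefore implies
$$-\log P(S_0^n)-\imath_n+b_j=-\log P(S_0^n,\hat S_j^n|W)\le\log(nM_{j,n}).$$
Hence $\rho_n\le L-B_n\mathbf 1+o_P(1)$ on success.

Let $\pi$ be the projection onto $\mathcal C$, which takes positive parts in the coordinates where $r_j=0$. By (12) and Lemma 1c), for each $\eta>0$ the inequalities
$$\operatorname{dist}(L-B_n\mathbf 1,\mathcal C)\le\eta,\qquad\Psi(\xi_n,\pi(L-B_n\mathbf 1))\le Y_n+\eta$$
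hold together with probability at least $1-\varepsilon-o(1)$. They define a closed set. Passing to the limit and then letting $\eta\downarrow0$ gives the probability bound in (9). Since $Y\le L_0$, it also gives (8).

*Variable-length codes.* We have $\mathbb E|W|\ge H(W)$ and
$$\mathbb E|W_j|\ge H(W_j|W)\ge H(S_0^n,\hat S_j^n|W)=nH(S_0)-I(W;S_0^n)+\mathbb Eb_j .$$
Hence $\mathbb EY_n\le L_0+o(1)$ and $\mathbb E\rho_n\le L+o(1)$.

These variables need not be tight, so we transfer them to the Gaussian model at each $n$. Take the coupling of Lemma 4b), with $(Y_n,\rho_n)$ conditionally independent of $\xi$ given $\xi_n$. Then $Y_n-T_n-T$ is a Markov chain, so $I(Y_n;T)\le\kappa+o(1)$. By the Lipschitz property, (12) and (13) remain valid with $\xi$ and $Z$ in place of $\xi_n$ and $Z_n$.

In the constrained case, apply Lemma 3 with $\eta=\eta_n\to0$ to obtain $Y_n\le Z$. In either case, then add $(\Psi(\xi,\rho_n)-Y_n)^+$ to every coordinate of $\rho_n$. By Lemma 1c), the resulting pair satisfies (10) for a tuple $(L_0,L,\kappa)+o(1)$. □

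### *B. Proof of Achievability*

One construction serves both theorems. Its randomized form uses the interval method of homophonic coding [23].

**Lemma 5.** *Let $(Y,\rho)$ be integrable and jointly distributed with $\xi$, with $\rho\in\mathcal C$ and $Y\le\bar y$ for a constant $\bar y\le\infty$. In the constrained case, assume also that $Y\le Z$. Put*
$$F_j=B+\rho_j+(\Psi(\xi,\rho)-Y)^+ .$$
*There are prefix codes that always succeed, deterministic if so required, with*
$$\limsup_nI(W;S_0^n)\le I(Y;T),\qquad|W|\le nR+\sqrt n\,Y^{(n)},\qquad|W_j|\le nR_j+\sqrt n\,F_j^{(n)},$$
*where $(Y^{(n)},F^{(n)})\to(Y,F)$ in $\mathsf W_1$ and $Y^{(n)}\le\bar y+o(1)$ surely. If $I(Y;T)=0$, the randomized codes can be given zero leakage.*

*Proof.* Fix $0<\eta<1$. By diagonalization, it suffices to prove the assertions up to errors that vanish with $\eta$.

*Approximation:* Quantize $Y$ and $\rho$ separately to finitely many values, keeping $Y\le\bar y$ and $\rho\in\mathcal C$. This does not increase $I(Y;T)$. Next, approximate their conditional p.m.f. given $\xi$, in mean, by a p.m.f. $q(\cdot|\xi)$ that is continuous in $\xi$. Entropy on a finite alphabet is uniformly continuous. We thus obtain a finite-valued pair $(\tilde Y,\tilde\rho)$ with kernel $q$, coupled with $(Y,\rho)$, such that
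$$\mathbb E|\tilde Y-Y|+\mathbb E\|\tilde\rho-\rho\|<\eta^2,\qquad I(\tilde Y;T)\le I(Y;T)+\eta .$$

*Choice of the public length:* Set aside a head of $m=\lfloor n^{1/4}\rfloor$ source letters, to be sent uncoded on every private link. As $m=o(\sqrt n)$, we keep the notation $n$, $Q_n$, $\xi_n$ for the remaining block. Write $\bar S_0$ for the entire secret, including its head.

Let $\Theta$ be the conditional distribution function of $X^m$ given $S_0^m$, in lexicographic order, evaluated at the observed head. Given $S_0^m$, the distribution function of $\Theta$ differs from the uniform one by at most $\max_{x^m}P(x^m|S_0^m)$. This tends to zero in probability, because $H(X|S_0)\ge R>0$.

Use $\Theta$ to select $(\tilde Y_n,\tilde\rho_n)$ from $q(\cdot|\xi_n)$ by inversion. This is a deterministic operation on the sources. The head is independent of the remaining block, so Lemma 4a) gives
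$$(\xi_n,\tilde Y_n,\tilde\rho_n)\to(\xi,\tilde Y,\tilde\rho)\ \text{ in }\mathsf W_1,\qquad I(\tilde Y_n;\bar S_0)\to I(\tilde Y;T).\tag{14}$$

Let $N$ be the size of the conditional type class $\mathcal T$ containing $X^n$, and put $Z_n'=(\log N-nR)/\sqrt n$. Since $\log N=nH_{Q_n}(X|S_0)+O(\log n)$,
$$Z_n'-Z_n-\sqrt n\,(H(X|S_0)-R)\to0\quad\text{in mean}.$$
For a deterministic encoder, it follows that $\mathbb E(\tilde Y_n-Z_n')^+\le\eta^2$ for large $n$. Indeed, the limit of this expectation is zero if $R<H(X|S_0)$, and it is $\mathbb E(\tilde Y-Z)^+<\eta^2$ otherwise. Let $Y_n'$ be given by Lemma 3. For a randomized encoder, take $Y_n'=\tilde Y_n$.

Set $\ell=\lfloor nR+\sqrt nY_n'\rfloor^+$. For large $n$,
$$\ell\le nR+\sqrt n\,\tilde Y_n,\qquad\mathbb E\Big|\frac{\ell-nR}{\sqrt n}-\tilde Y_n\Big|\le3\eta+o(1).\tag{15}$$
For a deterministic encoder, moreover, either $\ell=0$ or $2^\ell\le N2^{-\eta\sqrt n}$.

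*Public message:* Partition $\mathcal T$ by Lemma 2b), with $u=r+\tilde\rho_n/\sqrt n$, which is nonnegative for large $n$. Let $N_0$ be the number of cells. Number the elements of $\mathcal T$ from $0$ to $N-1$ so that every cell is an interval, and let $\sigma$ be the number of $X^n$. The public message consists of $\ell$, in a field of $O(\log n)$ bits, followed by the $\ell$-bit integer
$$W'=\big\lfloor2^\ell(\sigma+\Theta')/N\big\rfloor .$$
Here $\Theta'=0$ for a deterministic encoder. For a randomized one, $\Theta'$ is independent and uniform on $[0,1)$.

*Equivocation analysis:* Let $E$ consist of the head, $Q_n$, $\tilde\rho_n$ and $\ell$. Given $(\bar S_0,E)$, the number $\sigma$ is uniform. For a randomized encoder, $W'$ is then exactly uniform. For a deterministic one, each value of $W'$ has conditional probability at most $2^{-\ell}(1+2^{-\eta\sqrt n})$. In both cases
$$I(W';\bar S_0|\ell)\le\mathbb E\ell-H(W'|\bar S_0,E)=o(1).$$
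By Lemma 3 and (14),
$$I(W;\bar S_0)\le I(\ell;\bar S_0)+o(1)\le I(Y;T)+\eta+\gamma(\eta)+o(1).$$

*Private messages and decoding:* After a length field of $O(\log n)$ bits, receiver $j$ is sent:

i) the variable $E$, in $o(\sqrt n)$ bits;

ii) the position of $S_0^n$ in its type class, in at most $nH(S_0)+\sqrt nB_n+1$ bits;

iii) the position of the cell of $X^n$ among the $\nu$ cells compatible with $W'$;

iv) the position of a valid reproduction in that cell's list, in $nr_j+\sqrt n\tilde\rho_{n,j}+O(\log n)$ bits.

The receiver reads these in order and always succeeds.

The cells and the values of $W'$ define two partitions of $[0,N)$ into intervals. There are thus at most $N_0+2^\ell$ compatible pairs, and
$$\mathbb E[\nu|\bar S_0,E]\le2^{1-\ell}(N_0+2^\ell)\le4\cdot2^{(\log N_0-\ell)^+}.$$
By Jensen's inequality, $\mathbb E\big(\log\nu-(\log N_0-\ell)^+\big)^+\le\log5$. Also $\log N_0\le n\Phi(Q_n,u)+O(\log n)$.

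By Lemma 1c), $\sqrt n(\Phi(Q_n,u)-R)-\Psi(\xi_n,\tilde\rho_n)$ tends to zero in probability. By Lemma 1d), it is bounded by a constant times $1+\|\xi_n\|$, so it also tends to zero in mean. Adding the four lengths and using (14) and (15) gives the asserted bounds, with $\mathsf W_1$ error $O(\eta)+o(1)$.

*Zero leakage:* If $I(Y;T)=0$, the quantized $Y$ is independent of $T$. Call its law $\mu$. By choosing the continuous approximation fine enough, we can make the mean total variation distance between $\mu$ and the law of $\tilde Y_n$ given $\bar S_0$ arbitrarily small for large $n$. A randomized encoder redraws $\tilde Y_n$ by a maximal coupling, given $\bar S_0$, so that its conditional law is exactly $\mu$. Since the range is finite, the mean change can be kept below $\eta$. The number $\sigma$ remains conditionally uniform. Now $\ell$, and hence $W$, is independent of $\bar S_0$. □

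Theorem 4 follows, because (10) gives $\mathbb EF=\mathbb E\rho\le L$.

For Theorem 3, take $\rho=\pi(L-B\mathbf 1)$ and $\bar y=L_0$. Outside the constrained case, take $Y=L_0$. Then $F=L$ on the event in (8).

In the constrained case, let $Y$ satisfy (9), and put $Y_a=\max\{Y,-a\}$. For large $a$, we have $Y_a\le L_0$ and $\mathbb E(Y_a-Z)^+\le\mathbb E(-a-Z)^+\le\eta^2$. Lemma 3 gives an integrable $Y'\le\min\{L_0,Z\}$ with $I(Y';T)\le\kappa+\gamma(\eta)$. Use $Y'$ in Lemma 5. On the event in (9), $F_j\le L_j+|Y_a-Y'|$.

In both cases, by Markov's inequality,
$$\mathbb P(F_j<L_j+\sqrt\eta\ \text{ for all }j)\ge1-\varepsilon-3\sqrt\eta .$$
Replace every private message longer than $nR_j+\sqrt n(L_j+\sqrt\eta)$ by the empty string. This leaves $W$ unchanged, and the limiting failure probability is at most $\varepsilon+3\sqrt\eta$. There are fewer than $2^{t+1}$ strings of length at most $t$, so the message sets have the required sizes up to the term $\sqrt\eta$. Letting $\eta\downarrow0$ completes the proof. □

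## Appendix C
## Proofs of Corollary 3 and Theorems 1 and 2

Let $r=0$ and $\Psi(\zeta,0)=\langle\jmath,\zeta\rangle$. Sublinearity gives
$$\Psi(\zeta,\rho)\le\Psi(\zeta,0)+\Psi(0,\rho),\qquad\Psi(0,\rho)\le\Psi(\zeta,\rho)+\Psi(-\zeta,0).$$
Hence, for $\rho\ge0$,
$$\Psi(\xi,\rho)=A+G-\Lambda(\rho),\qquad A=\sum_sT(s)\,\mathbb E[\jmath\,|S_0=s],\qquad G=\langle\jmath,\chi\rangle,\tag{16}$$
with $\chi$ as in Lemma 4. The triple $(A,B,G)$ has the law specified in Section II-A, and $G$ is independent of $T$. By Lemma 1, $\Lambda$ is continuous, concave, positively homogeneous and nondecreasing, and
$$\min_j\rho_j\le\Lambda(\rho)\le\sum_j\rho_j.\tag{17}$$
If $R=H(X|S_0)$, the nonnegative concave function $h(\cdot,0)$ vanishes at the interior point $P$, and hence everywhere. In that case $Z=A+G$.

*Corollary 3.* A sequence of variables $Y$ with bounded expectations in (3) is tight. Fatou's lemma and lower semicontinuity show that the minimum in (3) is attained and that $\Gamma$ is lower semicontinuous. The claimed region is therefore closed.

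Suppose that (10) holds. Then $L\ge0$, $I(Y;A)\le\kappa$, and
$$\mathbb E(A+G-Y)^+\le\mathbb E\Lambda(\rho)\le\Lambda(L),$$
$$\mathbb E(Y-A-G)^+=\mathbb EY+\mathbb E(A+G-Y)^+\le L_0+\Lambda(L).$$
In the constrained case, $\mathbb E(Y-A-G)^+=0$. This proves necessity.

Conversely, take a minimizer $Y$ of the relevant instance of (3), conditionally independent of $\xi$ given $(A,G)$. Then $I(Y;T)=I(Y;A)$. Subtract a nonnegative constant from $Y$ so that $\mathbb E(A+G-Y)^+=\Lambda(L)$. The padding does not increase, so $\mathbb EY\le L_0$. The choice
$$\rho=\frac{(A+G-Y)^+}{\Lambda(L)}\,L,$$
with $\rho=0$ if $\Lambda(L)=0$, satisfies (10). At $L_0=0$, $L=0$, the constraints force $Y=A+G$, so $\Gamma(0,0)=I(A+G;A)=\kappa^\star$.

For the last assertion, let $U$ consist of all payload components other than $S_j$. This lowers the public rate by $H(S_j|S_0,U)>0$, at the same cost on link $j$ and no cost elsewhere. By convexity of $\Phi(P,\cdot)$, the function $\Lambda$ is at least 1 at the $j$th unit vector. Superadditivity and (17) give $\Lambda(L)=\sum_jL_j$. □

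*Theorems 1 and 2.* Let $K=1$. Then $\Phi(Q,0)=\Phi_0(Q)$: one inequality is data processing, and the other follows by taking $U=\hat S_1$. By (17), $\Lambda(\rho)=\rho$. Theorem 2 is thus a case of Corollary 3.

For Theorem 1, substitute (16) into (8) and (9). In (9), the condition $B\le L_1$ is implied by $Y\le A+G$ and $A+B+G-Y\le L_1$. Finally, $I(Y;T)\ge I(Y;A,B)$, with equality when $Y$ is conditionally independent of $\xi$ given $(A,B,G)$. □

## Appendix D
## Proofs of Corollaries 1 and 2

*Corollary 1.* Part i) is the identity $\Gamma(0,0)=\kappa^\star$.

In part ii), $B=0$, so (2) forces $\mathbb P(Y=A+G)\ge1-\varepsilon$. As $\varepsilon\downarrow0$, lower semicontinuity gives the lower bound $\kappa^\star$. For the upper bound, take $Y=\min\{L_0,A+G\}$ with $L_0$ large and use data processing. □

*Corollary 2.* For i), suppose that $\Gamma(L_0+L_1,L_1)=0$. As in Appendix C, there is a $Y$ independent of $A$ with $\mathbb EY\le L_0$ and $\mathbb E(A+G-Y)^+=L_1$. Jensen's inequality, conditionally on $A$, gives
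$$L_1\ge\mathbb E(A-\mathbb EY)^+\ge\mathbb E(A-L_0)^+ .$$
Conversely, under this condition $Y=L_0+G$ is feasible and independent of $A$.

For ii), suppose that $Y\le A+G$ is independent of $A$. Then $\mathbb P(Y>t)\le\mathbb P(G>t-a)$ for almost every real $a$. Letting $a\to-\infty$ gives $Y=-\infty$ almost surely. This is incompatible with both (2) and (3).

It remains to estimate $\Gamma(0,\beta)$ as $\beta\to\infty$. For the upper bound, let $a=\beta-1$, $J=\lceil-a-A\rceil^+$ and $Y=G-a-J$. Then $Y\le A+G$, and $\mathbb E(A+G-Y)=a+\mathbb EJ\le\beta$ for large $\beta$. Therefore
$$\Gamma(0,\beta)\le H(J)\le\gamma(\mathbb EJ)=\exp\Big(-(1+o(1))\frac{\beta^2}{2V_A}\Big).$$

For the lower bound, every feasible $Y$ satisfies $Y\le A+G$ and $\mathbb EY\ge-\beta$. Let $\varphi$ clip its argument to $[-2\beta,2\beta]$. Then
$$\mathbb E\varphi(Y)\ge-\beta-\mathbb E(A+G-2\beta)^+=-\beta-o(1).$$
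On the event $A\le-\beta-1$, however,
$$\mathbb E[\varphi(Y)|A]\le\mathbb E\max\{G-\beta-1,-2\beta\}=-\beta-1+o(1).$$
For large $\beta$, the conditional and unconditional laws of $Y$ are therefore at total variation distance at least $1/(8\beta)$ on this event. Pinsker's inequality gives
$$\Gamma(0,\beta)\ge\frac{\mathbb P(A\le-\beta-1)}{32\beta^2},$$
which has the same exponent as the upper bound. □
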